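# Constant-factor orienteering with slightly enlarged neighborhoods, and incremental connected facility location

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the stagewise construction of a network in which open facilities are joined to a root and each of $n$ customers has its own profit, demand and service range. The difficult step is orienteering with neighborhoods: given regions in a metric space, find a route of bounded cost that meets regions of largest total reward. We give a deterministic polynomial-time $O(\varepsilon^{-2})$-approximation in every metric, provided that our route, unlike the optimal one, may miss each region by $\varepsilon$ times its diameter. The budget is respected exactly. The regions may overlap, have arbitrary shapes and sizes, and carry monotone submodular rewards.

From this we derive an $O(\varepsilon^{-2})$-competitive incremental plan for connected facility location that exceeds the ranges by a factor of at most $3+\varepsilon$. The number 3 is a threshold: for unit profits and any fixed factor in $(1,3]$, the best polynomial-time ratio is $\Theta(\log n)$ unless P = NP. We also improve the approximation ratio for the sum version of the movement repairmen problem from logarithmic to constant.

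**Keywords:** incremental algorithm, connected facility location, orienteering, neighborhoods, group Steiner tree, competitive ratio

## 1 Introduction

In connected facility location, we open facilities, join them to a root by a trunk network, and assign customers to them. In the version studied here, every customer has a demand, a profit and a *range*, which is the largest distance at which it can be served. An incremental plan serves the customers one at a time. It never removes what it has built and never reassigns a customer. For every profit target, we compare the cost at which the plan reaches the target with the cheapest network built for that target alone.

Each customer defines a ball, and the early part of the trunk should meet as many valuable balls as its budget allows. This is orienteering with neighborhoods. In a general metric it inherits the hardness of the group Steiner tree problem. We show that any fixed relative tolerance brings its approximation ratio down to a constant.

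### Motivation

Arulselvan, Maurer and Skutella [2] studied such plans for uncapacitated facility location and asked about connected facility location. Ranges are natural in their application, since the length of an access line is limited by the bandwidth it must carry. Ranges also arise implicitly: a customer with low profit and high demand is worth serving only from nearby.

When all ranges are about equal, one can cluster the customers at that scale and treat each cluster as a point. This fails when there are many scales. A straight trunk may pass a row of small balls, a sparser row of larger balls, and so on. Detours to the centers of any one row can cost as much as the trunk, while one row alone gives only a small share of the profit. Visiting all centers and keeping a single row both lose a factor proportional to the number of scales.

### Previous work

The algorithm of [2] is 8-competitive for unit profits, with no trunk and no ranges. It uses doubling, as does the general framework of Lin et al. [19]. Arulselvan, Bley and Ljubić [1] treat a multi-period connected problem by integer programming. When all customers must be served, constant factors are known for connected facility location [22]. They are also known for trees that must pass within prescribed distances of all vertices, if those distances may be enlarged by a constant factor [20].

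Orienteering with rewards on points has constant-factor approximations [3, 5]. For general regions, the known guarantees are polylogarithmic through group Steiner techniques [12], or logarithmic in quasi-polynomial time [7]. The hardness result of [16] rules out a constant. For unit balls in unweighted graphs, Khuller, Purohit and Sarpatwar [18] give a constant factor for the budgeted tree problem.

The closest work is that of Hajiaghayi, Khandekar, Khani and Kortsarz [15]. They study budgeted trees that meet balls of arbitrary radii, allowing both the radii and the budget to be exceeded. Their algorithm loses logarithmic factors in general metrics and yields a logarithmic approximation for movement repairmen. They obtain a constant in Euclidean space when the clients have comparable speeds. To our knowledge, no constant factor was known for arbitrary radii in general metrics, even with constant violations of both radii and budget.

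### Contribution

Our main result, Theorem 4.1, is an $O(\varepsilon^{-2})$-approximation for orienteering with arbitrary regions, when each region may be missed by $\varepsilon$ times its diameter. It allows costs on points and submodular rewards.

The following table gives the consequences for incremental plans. The *dilation* is the factor by which ranges may be exceeded. The complexity assumptions behind the lower bounds are stated in Theorem 5.1.

| Dilation | Competitive ratio obtained | Polynomial-time lower bound |
|---|---|---|
| $1$ | not treated | $\log^{2-\delta}n$ |
| $1+\varepsilon$, up to $3$ | $O(\varepsilon^{-2}\log n)$, unit profits | $\Omega(\log n)$ |
| $3+\varepsilon$ | $O(\varepsilon^{-2})$, arbitrary profits | |

Without ranges, the last row is an ordinary constant-competitive algorithm.

The obstacle to dynamic programming is that a route can meet a region many times. We give each region a time window, determined by its distance from a chosen center. We then pay a schedule for the fraction of the window that it spends near the region. No reward is counted twice, and the best schedule is a longest path in an acyclic graph. The main work is to show that such schedules capture every route, at all scales together, with a loss that depends only on $\varepsilon$.

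That argument is modeled on the corona decompositions of David and Semmes [9]. Its first step resembles the division of a path into monotone and wiggly parts in [5]. We take regret and the cutting of routes from [5, 11], and the idea of connecting greedily chosen pieces from [18]. The passage to exact profit targets combines the method of [8, 17] with filtering [20, 21] and round-or-cut [6].

### Organization

Section 2 defines the problems. Section 3 describes the algorithm, and Section 4 analyzes it. Section 5 proves the lower bounds. Section 6 gives two further applications, and Section 7 concludes.

## 2 Problem definition

Throughout, $(V,d)$ is a finite metric space in which distinct points may have distance zero. All data are rational, and $0<\varepsilon\le1$. We write $N(X,t)$ for the set of points within distance $t$ of $X$. For a set function $h$, we put $h(X\mid A)=h(X\cup A)-h(A)$. A sequence used as a set stands for its set of entries.

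**Incremental connected facility location.** The space contains a root $r$, a set $F$ of facilities with opening costs $f\ge0$, and a set $R$ of $n$ customers. These three are disjoint. Customer $j$ has profit $p_j>0$, demand $w_j\ge0$ and range $L_j$, and some facility lies within its range. An unlimited range is represented by the diameter of $V$.

A *solution* consists of open facilities $O\subseteq F$, an edge set $T$ connecting $O$ to $r$, and an assignment $\sigma:S\to O$ of some customers $S\subseteq R$. Its profit is $p(S)$ and its cost is
$$f(O)+d(T)+\sum_{j\in S}w_j\,d(j,\sigma(j)).$$
Any other positive price per unit of trunk can be absorbed by scaling. The solution has *dilation* $\alpha$ if $d(j,\sigma(j))\le\alpha L_j$ for all $j\in S$. Let $OPT_q$ be the least cost of a solution with dilation 1 and profit at least $q$.

A *plan* is a sequence of $n$ solutions in which the $\ell$th serves $\ell$ customers and retains all earlier facilities, edges and assignments. Let $ALG_q$ be the cost of its first solution with profit at least $q$. The plan is *$k$-competitive* if $ALG_q\le k\cdot OPT_q$ for all $0<q\le p(R)$.

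**Orienteering with neighborhoods.** We are given a root $r$, a budget $B$, and visiting costs $f:V\to\mathbb Q_{\ge0}$ with $f(r)=0$. A sequence $u=(u_1,\dots,u_k)$ costs
$$c(u)=\sum_{i=1}^k f(u_i)+\sum_{i=1}^{k-1}d(u_i,u_{i+1}).$$
A *route* is a sequence that starts at $r$.

We are also given nonempty regions $G_1,\dots,G_n\subseteq V$ and sizes $\rho_j\ge\operatorname{diam}G_j$. Region $j$ has a monotone submodular function $g_j$ on its subsets, given by a value oracle, with $g_j(\emptyset)=0$. Define
$$g(X)=\sum_j g_j(G_j\cap X),\qquad h_j(X)=g_j\big(G_j\cap N(X,\varepsilon\rho_j)\big),\qquad g^\varepsilon(X)=\sum_j h_j(X).$$
These functions are monotone and submodular. We call $\varepsilon$ the *tolerance*. Let $OPT$ be the maximum of $g$ over routes of cost at most $B$.

In a *ball instance*, $G_j$ is a ball of radius $b_j$, its size is $\rho_j=2b_j$, and $g_j$ is constant on nonempty sets. With tolerance $\varepsilon/2$, a ball is rewarded only if the route passes within $(1+\varepsilon)b_j$ of its center.

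We use three known results.

- **(T1)** Given prizes on points, two endpoints and a length bound, a feasible path with at least $1/4$ of the optimal prize can be found in polynomial time. This is the 3-approximation of [3] after rounding the prizes.
- **(T2)** Suppose edge weights $x\ge0$ put weight at least 1 on every cut separating a terminal from $r$. Then a tree connecting the terminals to $r$, of length at most $2d(x):=2\sum_e d(e)x_e$, can be found in polynomial time [13].
- **(T3)** Suppose an oracle answers each query point either by stopping or by returning a violated inequality of polynomially bounded encoding length. In polynomial time, the ellipsoid method either makes it stop or shows that the returned inequalities are infeasible [14].

## 3 Algorithm $ConInc$

The algorithm has three phases. The routing phase solves orienteering with neighborhoods. The selection phase uses it to meet a single profit target. The incremental phase combines the solutions for different budgets.

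### Routing phase

We may assume $\rho_j>0$, since replacing a zero size by a number below every positive distance leaves $g^\varepsilon$ unchanged. We scale the instance so that $d$, $f$ and $B$ are integral, and then add $1/2$ to $B$. This does not change the feasible routes.

The *regret* of a route $P=(v_0,\dots,v_m)$ is
$$\operatorname{reg}(P)=c(P)-d(r,v_m)=\sum_{i=1}^m\big[f(v_i)+d(v_{i-1},v_i)+d(r,v_{i-1})-d(r,v_i)\big].\tag{1}$$
The $i$th term is at least $f(v_i)$. Deleting entries other than the first increases neither cost nor regret. We write $(r,u)$ for the route formed by putting $r$ before a sequence $u$.

We guess the largest distance $D<B$ from $r$ to a point of an optimal route, and put $E=B-D>0$. A point $v$ is a *site* if $d(r,v)\le D$ and $f(v)\le E$. Every route through sites with regret at most $E$ is feasible.

Next we guess $\Gamma$ with $\Gamma\le OPT<2\Gamma$. It suffices to try $2^i\max_v g(\{v\})$ for $0\le i\le\log_2|V|$, where $v$ ranges over sites. If this maximum is zero, we use the route $(r)$. Put
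$$\lambda=\frac{800E}{\varepsilon^2\Gamma}.$$

A *sweep* is a finite sequence $u$ of sites, together with a partition of the real line into consecutive intervals, one for each entry. We write $u(t)$ for the site occupied at time $t$. For a *center* $o\in V$, the *window* of region $j$ is
$$W_j^o=[\,d(o,G_j)-\rho_j,\ d(o,G_j)+2\rho_j\,].$$
The algorithm maintains a set $A_j$ of sites for each region. The *credit* of a sweep, for center $o$ and size limit $\tau$, is
$$\kappa_{o,\tau}(u)=\sum_{j:\rho_j\le\tau}\frac1{3\rho_j}\int_{W_j^o}h_j\big(u(t)\mid A_j\big)\,dt .$$

**Procedure Route**

1. Set $A_j:=\emptyset$ for all $j$. While some center $o$, limit $\tau\in\{\rho_1,\dots,\rho_n\}$ and sweep $u$ satisfy
$$\lambda\,\kappa_{o,\tau}(u)\ge c(u)+\tau,$$
record a *cluster* $K=(u,\tau)$ of value $\pi(K)=\sum_{j:\rho_j\le\tau}h_j(u\mid A_j)$. Then add the sites of $u$ to every $A_j$ with $\rho_j\le\tau$.
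2. If some sweep satisfies $\lambda\,\kappa_{r,\infty}(u)\ge\operatorname{reg}(r,u)+E$, set $P:=(r,u)$ and go to step 4.
3. Put the value of each cluster as a prize on its first site. For each site $v$, use (T1) to find an $r$–$v$ path through sites of length at most $d(r,v)+E$. Keep the path of largest prize, and shortcut it to $r$ and one visit to each of its prize sites. Form $P$ by replacing each prize site by the sweeps of its clusters, followed by the site itself.
4. Cut $P$, from left to right, into maximal segments $P'$ with $\operatorname{reg}(r,P')\le E$. Return the route $(r,P')$ of largest $g^\varepsilon$.

We keep the best route over all guesses.

### Selection phase

We return to facility location. Let $\beta=10^{-7}$. The first procedure tries to collect a small share of a target $q$ from a set $U$ of customers.

**Procedure Collect$(U,B,q)$**

1. For $j\in U$, put $p'_j=\min\{p_j,q\}$ and $b_j=\min\{L_j,\ 2Bp'_j/(qw_j)\}$. If $w_j=0$, put $b_j=L_j$.
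2. For every facility $v$ with $f(v)+d(r,v)\le B$, run Route on the space $F$ with root $v$, budget $2B$ and tolerance $\varepsilon/2$. The visiting costs are the opening costs, except that $v$ is free. The regions are the nonempty balls $F\cap N(j,b_j)$, with sizes $2b_j$ and rewards $p'_j$.
3. If no run earns $\beta\varepsilon^2q$, report failure. Otherwise build a route that does, open its facilities and join it to $r$. Serve a minimal set of its rewarded customers with total $p'$ at least $\beta\varepsilon^2q$, each from its nearest open facility.

For $0<\eta\le1/2$, **Procedure Almost$(B,q)$** starts with $S=\emptyset$. While $p(S)<(1-\eta)q$, it adds the solution Collect$(R\setminus S,B,q-p(S))$. It fails if a call fails.

To meet a target exactly, we discard the facilities farther than $B$ from $r$ and use the following system in nonnegative variables. Here $C_j=\sum_v a_{jv}d(j,v)$, and $\delta(X)$ is the set of edges leaving $X$.
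$$\begin{gathered}
\sum_{v\in F}a_{jv}=z_j\le1,\qquad a_{jv}\le y_v,\qquad a_{jv}=0\ \text{ if }d(j,v)>L_j,\\
x(\delta(X))\ge\sum_{v\in X\cap F}a_{jv}\qquad(j\in R,\ X\subseteq V\setminus\{r\}),\\
\sum_jp_jz_j\ge q,\qquad \sum_vf(v)y_v+d(x)+\sum_jw_jC_j\le B .
\end{gathered}\tag{2}$$
The cut constraints can be separated by minimum cut computations.

**Procedure Quota$(B,q)$** runs the ellipsoid method. It treats a query point satisfying (2) as follows.

1. Let $H=\{j:z_j\ge1/2\}$ and $b_j=\min\{L_j,4C_j\}$. Scan $H$ in order of increasing $b_j$. Keep $j$ if $d(j,j')>(1+\varepsilon/2)(b_j+b_{j'})$ for every $j'$ kept earlier.
2. For each kept $j$, open a cheapest facility in $N(j,b_j)$. Connect these facilities to $r$ as in the proof of Lemma 4.6. Serve each customer of $H$ from the nearest one.
3. Put $q'=q-p(H)$ and $S=\emptyset$. While $p(S)<q'$, let $U=R\setminus(H\cup S)$ and add the solution Collect$(U,B,q'/2)$, placing its customers in $S$. If a call fails, abandon this point and return the inequality $\sum_{j\in U}p_jz_j\le q'/2$.
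4. Stop and output the solution for $H\cup S$.

Quota fails if the ellipsoid method finds infeasibility.

### Incremental phase

Scale so that all profits and all solution costs are integers. Fix one of the procedures Quota and Almost.

1. Serve all customers that can be served at cost zero with dilation 1.
2. For $B=1,2,4,\dots$, use binary search to find an integer $q_B$ such that the procedure succeeds on $(B,q_B)$ and fails on $(B,q_B+1)$. Here $0$ counts as a success and $p(R)+1$ as a failure. Build the solution for $q_B$ and append its new customers to the plan.
3. Stop after $B$ exceeds the cost of opening every facility, joining each directly to $r$, and serving every customer from its nearest facility. Append any remaining customers, serving them within range.

## 4 Analysis

We begin with the guarantee for the routing phase.

**Theorem 4.1.** *For every instance of orienteering with neighborhoods and every $0<\varepsilon\le1$, Route finds in deterministic polynomial time a route $P$ with*
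$$c(P)\le B\qquad\text{and}\qquad g^\varepsilon(P)\ge\frac{\varepsilon^2}{2\cdot10^5}\,OPT .$$

Fix an optimal route $P^*=(v_0,\dots,v_m)$ of length $\ell^*$, and consider the correct guesses. Since $c(P^*)\le D+E$ and $\ell^*\ge D$,
$$\ell^*-D\le E,\qquad \sum_i f(v_i)\le E,\qquad \operatorname{reg}(P^*)\le2E.\tag{3}$$
For the last bound, note that the part of $P^*$ after its farthest point has length at most $\ell^*-D$, so $d(r,v_m)\ge D-E$. In particular, all points of $P^*$ are sites.

We need three lemmas. The first concerns step 4.

**Lemma 4.2.** *A route through sites with regret $Z$ is cut into at most $1+2Z/E$ segments.*

*Proof.* A single site $v$ is a valid segment, because $\operatorname{reg}(r,v)=f(v)\le E$. The regret of $(r,P')$ is at most the sum of the terms of (1) that belong to entries of $P'$. For each segment except the last, these terms and the following one therefore sum to more than $E$. Each term is counted at most twice. ∎

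**Lemma 4.3.** *Route runs in polynomial time. Every sweep satisfies*
$$\kappa_{o,\tau}(u)\le\sum_{j:\rho_j\le\tau}h_j(u\mid A_j)\le g^\varepsilon(u).\tag{4}$$
*Every cluster $K=(u,\tau)$ satisfies $c(u)+\tau\le\lambda\pi(K)$. The union of any family of clusters has $g^\varepsilon$ at least the sum of their values.*

*Proof.* The window of $j$ has length $3\rho_j$, and $h_j(u(t)\mid A_j)\le h_j(u\mid A_j)\le h_j(u)$. This gives (4), and with it the bound for a cluster.

For a family of clusters, fix $j$ and take the members with $\tau\ge\rho_j$ in order of creation. The earlier members lie in $A_j$ when the next one is created. By submodularity, each member adds at least its recorded contribution to $h_j$. Summing over $j$ proves the last claim.

For the running time, fix $o$ and $\tau$. The window endpoints divide the line into at most $2n+1$ intervals, on each of which every site earns credit at a constant rate. Given a sweep, keep on each interval only the best site that the sweep uses there. The result is a subsequence with no less credit and no more cost or regret.

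Both tests are therefore longest path computations in an acyclic graph with one layer of sites per interval. Staying at a site is free, and changing sites is charged the corresponding term of the cost or regret. Every cluster has positive value and so enlarges some $A_j$. Hence there are at most $n|V|$ clusters. ∎

From now on the sets $A_j$ have their final values. Put $N_j=G_j\cap N(A_j,\varepsilon\rho_j)$. The central lemma bounds the reward of $P^*$ that the clusters leave behind.

**Lemma 4.4.** *If the test in step 2 fails, then*
$$\sum_j g_j(G_j\cap P^*\mid N_j)\le\frac{400E}{\varepsilon^2\lambda}.$$

*Proof.* We distribute the left side over sweeps. None of these sweeps passes the test of step 1 or step 2, which bounds their credits.

*A tree of arcs.* The map $v\mapsto(d(o,v))_{o\in V}$ preserves distances when $\mathbb R^V$ carries the maximum norm. Let $\gamma:[0,m+1]\to\mathbb R^V$ send each integer $i$ to the image of $v_i$, with $v_{m+1}=v_m$, and be linear in between. Write $\gamma_o$ for its coordinate $o$.

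An *arc* is an interval $I=[s,s')$ contained in $I_0=[0,m+1)$. Let $\Delta(I)$ and $\ell(I)$ be the diameter and length of $\gamma$ on its closure. The *stops* of $I$ are the integers $i\in I$. Stop $i$ has site $v_i$ and cost $f(v_i)$, and ties in cost are broken by index.

Starting from $I_0$, split every arc with $\Delta(I)>\frac\varepsilon2\min_j\rho_j$ into two arcs of equal diameter. Such a split exists by continuity, and both children have diameter at least $\Delta(I)/2$. Each child is thus shorter than its parent by at least $\frac\varepsilon4\min_j\rho_j$, so the resulting binary tree is finite. Below, all arcs belong to this tree.

For each $j$, the maximal arcs with $\Delta(I)\le\varepsilon\rho_j$ partition $I_0$. For such an arc define the *gain*
$$\omega(j,I)=g_j\big(G_j\cap\{v_i:i\in I\}\ \big|\ N_j\big),$$
and call $(j,I)$ a *pair* if the gain is positive. By submodularity, it suffices to bound the total gain of all pairs. Every pair has three properties.

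- **(a)** Each stop $i\in I$ satisfies $h_j(v_i\mid A_j)\ge\omega(j,I)$, since the sites of all stops of $I$ lie within $\varepsilon\rho_j$ of $v_i$.
- **(b)** For every center $o$ we have $\gamma_o(I)\subseteq W_j^o$. Indeed, some stop of $I$ has its site in $G_j$, and $\gamma_o$ varies by at most $\rho_j$ on $I$.
- **(c)** If $I\ne I_0$, then $\Delta(I)>\varepsilon\rho_j/2$, because the parent has diameter above $\varepsilon\rho_j$. In particular, $I$ is not a leaf.

*Two simple kinds of pairs.* By (a), the sweep that stays at $r$ has credit at least the total gain of the pairs with $I=I_0$. It fails the test in step 2, so this gain is at most $E/\lambda$.

Call any other pair *expensive* if the cheapest stop $i$ of $I$ has $f(v_i)>2\Delta(I)$, and assign the pair to $i$. The pairs assigned to $i$ belong to distinct regions, and (c) gives $\rho_j<f(v_i)/\varepsilon$ for each of them. Consider the sweep that stays at $v_i$, with the largest of these sizes as its limit. It fails the test in step 1, so their total gain is at most $(1+1/\varepsilon)f(v_i)/\lambda$. By (3), all expensive pairs together have gain at most $2E/(\varepsilon\lambda)$.

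Call the remaining pairs *regular*. We may assume that there is one, so $I_0$ is not a leaf and $D>0$.

*Choosing centers.* We recursively designate certain arcs as *tops*, beginning with $I_0$. For each top $Q$ we choose a center $o$ and parameters $s_-,s_+$ in the closure of $Q$.

- For $Q=I_0$, take $o=r$, $s_-=0$, and for $s_+$ a stop at distance $D$ from $r$.
- For any other top, choose them so that $\gamma_o(s_+)-\gamma_o(s_-)=\Delta(Q)$. This is possible because we use the maximum norm.

For $\gamma_o(s_-)<t<\gamma_o(s_+)$, let $s(t)$ be the first parameter on the way from $s_-$ to $s_+$ at which $\gamma_o$ equals $t$. The function $s$ is monotone and takes values in $Q$. For an arc $I\subseteq Q$, let $\mu_Q(I)$ be the length of the interval $s^{-1}(I)$. Since $s^{-1}(I)\subseteq\gamma_o(I)$,
$$\mu_Q(I)\le\Delta(I)\le\ell(I).$$

The *ends* of $Q$ are its maximal proper descendants $I$ that are leaves or satisfy $\mu_Q(I)<\Delta(I)/2$. They partition $Q$. The ends that are not leaves become tops. We say that $Q$ *owns* itself and those of its descendants that lie strictly above its ends.

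Every arc that is not a leaf has exactly one owner. If $Q$ owns $I\ne I_0$, then
$$\mu_Q(I)\ge\Delta(I)/2.\tag{5}$$

*The tops have small total diameter.* Let $\Lambda$ be the total length of the ends of $I_0$ that are not leaves. Summing $\mu_{I_0}$ over all ends of $I_0$ gives
$$D\le\Lambda/2+(\ell^*-\Lambda),$$
so $\Lambda\le2E$ by (3). For a top $Q\ne I_0$, the same summation gives
$$\Delta(Q)\le\frac12\sum_{\text{non-leaf ends }I}\Delta(I)+\sum_{\text{leaf ends }I}\ell(I).$$

Let $\Sigma$ be the sum of $\Delta(Q)$ over the tops $Q\ne I_0$, and add these inequalities. Each non-leaf end is such a top and occurs once. The leaf ends are disjoint and lie inside the non-leaf ends of $I_0$. Hence $\Sigma\le\Sigma/2+\Lambda$, and
$$\Sigma\le4E,\qquad \sum_{Q\ne I_0}\ \sum_{\text{ends }I\text{ of }Q}\Delta(I)\le\Sigma+\Lambda\le6E.\tag{6}$$

*One sweep for each top.* Let $Q$ own the arc of at least one regular pair, and let $\omega_Q$ be the total gain of all such pairs. Mark the cheapest stop in every end of $Q$ that has a stop. Between consecutive marked stops, place a divider at the split point of the smallest arc containing both. The dividers cut $Q$ into half-open cells, each containing one marked stop.

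An owned arc $I$ that has a stop is a union of ends, so it has a marked stop. If a divider follows its last marked stop, that divider is the split point of a proper ancestor of $I$. It therefore lies at or beyond the right endpoint of $I$. The same holds on the left. Thus $I$ is covered by the cells of its own marked stops.

Let $u_Q(t)$ be the site of the marked stop whose cell contains $s(t)$, and extend the first and last steps to infinity. As $s$ is monotone, $u_Q$ is a sweep. It visits a subsequence of the marked stops, in forward or reverse order.

Consider a regular pair $(j,I)$ with $I$ owned by $Q$. By (b), (c) and (5), the interval $s^{-1}(I)$ lies in $W_j^o$ and has length at least $\varepsilon\rho_j/4$. Throughout this interval, $u_Q$ occupies a stop of $I$, so (a) applies. For a fixed $j$ these intervals are disjoint. If $\tau_Q$ is the largest size among the pairs, it follows that
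$$\kappa_{o,\tau_Q}(u_Q)\ge\frac{\varepsilon}{12}\,\omega_Q,\qquad \tau_Q\le\frac{2\Delta(Q)}\varepsilon.\tag{7}$$

*Adding up.* For $Q=I_0$, the sweep follows $P^*$ forward, so $\operatorname{reg}(r,u_Q)\le2E$. It fails the test in step 2, and its credit is at most $3E/\lambda$. Every other $u_Q$ fails the test in step 1, and its credit is at most $(c(u_Q)+\tau_Q)/\lambda$.

The length of $u_Q$ is at most twice the total diameter of the ends of $Q$. By (6), these lengths sum to at most $12E$ over $Q\ne I_0$. The limits $\tau_Q$ sum to at most $8E/\varepsilon$.

It remains to count visiting costs. The cheapest stop of $Q$ costs at most $2\Delta(Q)$, because $Q$ contains the arc of a regular pair. These stops contribute at most $8E$ in total. Any other marked stop is cheapest in its end, and hence in every lower top that contains it. So each stop is marked without being cheapest in its top at most once. These occurrences contribute at most $E$, by (3).

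The credits therefore sum to at most $(24E+8E/\varepsilon)/\lambda\le32E/(\varepsilon\lambda)$. By (7), the regular pairs have gain at most $384E/(\varepsilon^2\lambda)$. Adding the two simple kinds of pairs proves the lemma. ∎

*Proof of Theorem 4.1.* Every route returned by step 4 is feasible, and Lemma 4.3 gives the running time. Let $Y$ be the value of $g^\varepsilon$ returned for the correct guesses.

Suppose the test in step 2 succeeds, with regret $Z$. Then $g^\varepsilon(P)\ge(Z+E)/\lambda$ by (4). Lemma 4.2 and subadditivity give
$$Y\ge\frac{E}{2\lambda}=\frac{\varepsilon^2\Gamma}{1600},$$
which suffices.

Otherwise, call a cluster $(u,\tau)$ *near* if one of its sites is within $2\tau$ of $P^*$. Let $\pi_0$ be the total value of the near clusters. If $P^*$ meets $G_j$, then every cluster that made a positive contribution to region $j$ is near, since it has a site within $(1+\varepsilon)\rho_j\le2\tau$ of $P^*$. These contributions add up to $h_j(A_j)=g_j(N_j)$. Lemma 4.4 now gives
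$$OPT\le\pi_0+\frac{400E}{\varepsilon^2\lambda}=\pi_0+\frac\Gamma2,$$
so $\pi_0\ge OPT/2$.

Add to $P^*$ a round trip to the first site of each near cluster. The trip for $K=(u,\tau)$ has length at most $2(2\tau+c(u))\le4\lambda\pi(K)$. With visiting costs ignored, the new route has regret at most $2E+4\lambda\pi_0$. Lemma 4.2, applied with $f=0$, cuts it into at most $5+8\lambda\pi_0/E$ paths that are admissible in step 3. By (T1), the prize $\pi_1$ found there satisfies
$$\frac1{\pi_1}\le\frac{20}{\pi_0}+\frac{32\lambda}E .$$

Inserting a cluster and returning to its first site costs at most $2c(u)\le2\lambda\pi(K)$, visiting costs included. Thus $\operatorname{reg}(P)\le E+2\lambda\pi_1$. By Lemma 4.3, $g^\varepsilon(P)\ge\pi_1$. Step 4 makes at most $3+4\lambda\pi_1/E$ segments, so
$$\frac1Y\le\frac3{\pi_1}+\frac{4\lambda}E\le\frac{60}{\pi_0}+\frac{100\lambda}E\le\frac{120+160000\,\varepsilon^{-2}}{OPT}.\qquad∎$$

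We now turn to the selection phase.

**Lemma 4.5.** *A solution returned by Collect$(U,B,q)$ has dilation $1+\varepsilon$, costs at most $11B$, and has profit at least $\beta\varepsilon^2q$. The procedure succeeds whenever some solution of dilation 1 and cost at most $B$ collects profit at least $q$ from $U$.*

*Proof.* Each rewarded customer is within $(1+\varepsilon)b_j$ of an open facility. By minimality, the served customers have total $p'$ at most $2q$. Their assignments therefore cost at most $(1+\varepsilon)(2B/q)\,2q\le8B$. The route costs at most $2B$, and opening and connecting its root costs at most $B$.

Now take a solution as in the statement. Its customers in $U$ have total $p'$ at least $q$. Each one assigned beyond distance $b_j$ pays more than $2Bp'_j/q$, so these customers have total $p'$ at most $q/2$. Doubling and shortcutting the trunk gives a route of cost at most $2B$ through all its open facilities, starting at any one of them. This route has reward at least $q/2$. Theorem 4.1 with tolerance $\varepsilon/2$ shows that the corresponding run earns at least $\beta\varepsilon^2q$. ∎

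**Lemma 4.6.** *Quota$(B,q)$ and Almost$(B,q)$ run in time polynomial in the input size and $1/\varepsilon$, and both succeed if $OPT_q\le B$.*

1. *An output of Quota has profit at least $q$, dilation $3+\varepsilon$ and cost $O(\varepsilon^{-2})B$.*
2. *An output of Almost has profit at least $(1-\eta)q$, dilation $1+\varepsilon$ and cost $O(\varepsilon^{-2}\log(1/\eta))B$.*

*Proof.* In Almost, each successful call multiplies the deficit $q-p(S)$ by at most $1-\beta\varepsilon^2$. If $OPT_q\le B$, an optimal solution collects at least this deficit from $R\setminus S$, so no call fails. This proves the claims about Almost.

For Quota, we first bound the cost of serving $H$. By Markov's inequality, every $j\in H$ satisfies
$$\sum_{v\in F\cap N(j,b_j)}a_{jv}\ge\frac14.\tag{8}$$
The *outer balls* $N(j,(1+\varepsilon/2)b_j)$ of the kept customers are disjoint. By (8), the opened facilities cost at most $4B$.

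Every $j\in H$ lies within $(2+\varepsilon)b_j$ of a kept $j'$ with $b_{j'}\le b_j$. It therefore has an open facility within $(3+\varepsilon)b_j$. This gives the dilation, and an assignment cost of at most $16B$.

At most one outer ball contains $r$. We join its facility directly to $r$, at cost at most $B$. Let $J$ be the set of the other kept customers. For $j\in J$ and $b_j\le t\le(1+\varepsilon/2)b_j$, (2) and (8) give $x(\delta(N(j,t)))\ge1/4$. For a fixed $j$, an edge $e$ crosses these cuts for a set of values $t$ of measure at most $d(e)$. It does so for at most two customers. Integrating over $t$ gives
$$\sum_{j\in J}\frac{\varepsilon b_j}8\le2d(x),\qquad\text{so}\qquad\sum_{j\in J}b_j\le\frac{16B}\varepsilon .$$

Obtain $x'$ from $x$ by adding $a_{jv}$ to the edge $jv$, for all $j\in J$ and $v\in F\cap N(j,b_j)$. Consider a set $X$ that contains some $j\in J$ but not $r$. The terms of (8) with $v\in X$ are covered by $x(\delta(X))$, and the others by the added edges. Hence $x'(\delta(X))\ge1/4$.

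By (T2), we can connect $J$ to $r$ at cost at most $8d(x')\le8(B+\sum_{j\in J}b_j)$. We then join each $j\in J$ to its facility. Serving $H$ thus costs $O(B/\varepsilon)$ in total.

Step 3 makes $O(\varepsilon^{-2})$ calls, each costing at most $11B$. Suppose a call fails. By Lemma 4.5, the returned inequality holds for every solution of dilation 1 and cost at most $B$. The query point violates it, since $p(S)<q'$ and
$$\sum_{j\in U}p_jz_j\ge q-p(H)-\frac{p(S)}2>\frac{q'}2 .$$
All returned inequalities have polynomial encoding length. If $OPT_q\le B$, an optimal solution satisfies them together with (2). By (T3), the procedure then stops with an output. ∎

The incremental guarantee follows by doubling, as in [2, 19].

**Theorem 4.7.** *Let $0<\varepsilon\le1$ and $0<\eta\le1/2$. In deterministic time polynomial in the input size and $1/\varepsilon$, ConInc computes:*

1. *with Quota, an $O(\varepsilon^{-2})$-competitive plan of dilation $3+\varepsilon$;*
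2. *with Almost, a plan of dilation $1+\varepsilon$ such that $ALG_{(1-\eta)q}\le O(\varepsilon^{-2}\log(1/\eta))\,OPT_q$ for all $q$.*

*For unit profits and $\eta=1/(n+1)$, the second plan is $O(\varepsilon^{-2}\log(n+1))$-competitive.*

*Proof.* Targets with $OPT_q=0$ are reached at cost zero in step 1. Otherwise let $B$ be the power of two with $OPT_q\le B<2\,OPT_q$. The procedure failed on $(B,q_B+1)$. By Lemma 4.6, every solution of dilation 1 and cost at most $B$ has profit at most $q_B$. Hence $q_B\ge q$.

Suppose the procedure returns solutions of cost at most $k$ times its budget. By the end of stage $B$, the plan has spent at most $k(1+2+\dots+B)<4k\,OPT_q$. It has reached profit $q_B$ with Quota, and $(1-\eta)q_B$ with Almost. For unit profits and $\eta=1/(n+1)$, the latter exceeds $q_B-1$, so the plan has served at least $q_B$ customers. ∎

## 5 Lower bound

We show that $\varepsilon$ cannot be set to zero in either theorem. The reductions use only the last solution of a plan.

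**Theorem 5.1.** *The following hold with unit profits and with all demands and opening costs zero.*

1. *Unless P = NP, polynomial-time plans of dilation at most 3 cannot have competitive ratio $o(\log n)$.*
2. *Let $0<\delta<1$, and assume that NP has no quasi-polynomial Las Vegas algorithms. Then polynomial-time plans of dilation 1 cannot have ratio $O(\log^{2-\delta}n)$. Also, orienteering with balls and tolerance zero has no polynomial-time $O(\log^{1-\delta}n)$-approximation.*

*Proof.* For the first part, take a set cover instance with $n$ elements and optimum $k^*$. The elements are the customers, each with range 1. For each set $X$, create a hub joined to $r$ by an edge of length 1. For each $j\in X$, create a facility joined to the hub by an edge of length $1/n$, and to $j$ by an edge of length 1. Call the hub and these facilities the *bundle* of $X$. Distances are shortest path lengths.

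An optimal cover gives $OPT_n\le k^*+1$. If $j\notin X$, every facility in the bundle of $X$ is at distance at least $3+2/n$ from $j$. So the bundles used by a complete solution of dilation 3 form a set cover.

Bundles are at distance at least 2 from each other and at least 1 from $r$. A closed walk through $r$ and $k$ bundles has length at least $2k$, so a trunk reaching $k$ bundles has length at least $k$. A ratio of $o(\log n)$ would thus approximate set cover within $o(\log n)$. This is impossible unless P = NP, since approximation within $\frac12\ln n$ is NP-hard [10].

For the second part, take a rooted group Steiner instance with groups $G_1,\dots,G_n$ and positive distances between distinct points. Under the stated assumption, this problem has no $\log^{2-\delta}n$-approximation for any fixed $\delta>0$ [16].

Put a facility at every point, and let $L$ exceed twice the length of a spanning tree. Join a new customer $j$, of range $L$, to each point of $G_j$ by an edge of length $L$. The old distances are unchanged, and the facilities in range of $j$ are exactly those of $G_j$. A trunk through a customer can be replaced by the shorter spanning tree. Serving all customers with dilation 1 is therefore the given group Steiner problem.

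Finally, suppose orienteering with these balls had a $k$-approximation at tolerance zero. Guess a budget between two and four times the group Steiner optimum, and less than $L$. Applying the algorithm $O(k\log n)$ times to the balls not yet met gives an $O(k\log n)$-approximate group Steiner tree. This proves the last claim. ∎

## 6 Further applications

In two settings the tolerance can be absorbed into the objective, which gives ordinary approximation algorithms.

**Corollary 6.1.** *Let each customer $j$ have a nonincreasing function $\psi_j\ge0$ with $\psi_j(2t)\ge\psi_j(t)/b$ for all $t$. Then maximizing $\sum_j\psi_j(d(j,P))$ over routes $P$ of cost at most $B$ has a polynomial-time $O(b)$-approximation.*

*Proof.* Let $t_1<\dots<t_k$ be the distances from $j$ to points of $V$. Give the ball $N(j,t_i)$ reward $\psi_j(t_i)-\psi_j(t_{i+1})$, where the second term is zero for $i=k$. Then $g$ is the stated objective. With tolerance $1/2$, a route at distance $t$ from $j$ is rewarded only for balls of radius at least $t/2$. These rewards total at most $\psi_j(t/2)\le b\,\psi_j(t)$. Now apply Theorem 4.1. ∎

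In the sum version of the *movement repairmen* problem [15], repairmen and clients have individual starting points and speeds in a finite metric. The latency of a client is the first time that it shares a point with a repairman. The objective is to minimize the total latency.

**Corollary 6.2.** *This problem has a deterministic polynomial-time constant-factor approximation, for arbitrary metrics and speeds.*

*Proof.* We use the doubling scheme for minimum latency [4]. Remove the clients of latency zero, and scale time so that each of the remaining $n$ clients has latency at least 1 in every solution. Let $n_i^*$ be the number with latency above $2^i$ in an optimal solution.

In phase $i=0,1,\dots$, give each client a ball of radius $2^i$ times its speed, and each repairman a budget of $2^i$ times his speed. A *round* chooses a route for each repairman in turn. It applies Theorem 4.1 with tolerance $1/2$ to the clients not yet covered. Let $\alpha$ be the resulting constant ratio. The covered clients move to their routes, after which the repairmen traverse the routes and return. A round takes time at most $4\cdot2^i$.

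Suppose a round reduces the number of unserved clients from $k$ to $k'$. At least $k'-n_i^*$ of those left have optimal latency at most $2^i$, and they were available to every repairman. Comparing each repairman with his own optimal route gives $k-k'\ge(k'-n_i^*)/\alpha$. Equivalently,
$$(1+1/\alpha)(k'-n_i^*)\le k-n_i^*.$$

Let $n_i$ be the number left after phase $i$, with $n_{-1}=n$. A constant number of rounds per phase ensures $n_i\le n_{i-1}/4+n_i^*$, so all clients are served after polynomially many phases. The total latency is $O(Z)$, where $Z=\sum_{i\ge0}2^in_{i-1}$. The recurrence gives
$$Z\le n+Z/2+2\sum_{i\ge0}2^in_i^*.$$
Both $n$ and the last sum are at most twice the optimal total latency. ∎

## 7 Conclusions

A fixed relative tolerance makes orienteering with neighborhoods approximable within a constant, regardless of the metric and of the number of scales among the regions. For incremental connected facility location, a constant ratio is achievable in polynomial time for every fixed dilation above 3. Unless P = NP, it is achievable for no smaller dilation.

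Our constants are large and have not been optimized. The correct dependence on $\varepsilon$ remains open, and we do not know whether it can be made polylogarithmic in $1/\varepsilon$. We also do not know whether the guarantees with ranges persist when the trunk has buy-at-bulk costs.
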